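# Unique and multiple optima of smoothing parameter selection criteria in large samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing parameters are usually chosen by restricted maximum likelihood (REML) or generalized cross-validation (GCV), and either criterion can have several local optima. We study this problem when the true function is fixed and the basis dimension $q$ grows, more slowly than the sample size $n$. Our main result concerns linear models with sub-Gaussian errors and any fixed number of smooth terms, of comparable effective dimension and limited concurvity. Under regularity conditions that we verify for additive splines and functional linear regression, the restricted likelihood has exactly one stationary point, with probability tending to one, whenever each true term has finite, nonzero roughness. The corresponding statement for GCV is false, even with one term and normal errors. In cosine series regression with an $m$th-derivative penalty, the Sobolev smoothness that guarantees a unique optimum is exactly $m$ for REML and exactly $2m$ for GCV. If instead the eigenvalues decay at least geometrically and $q/\log n\to\infty$, then GCV has of the order of $q$ local minima where REML has a single optimum.

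*Keywords:* Additive model; Functional linear model; Generalized cross-validation; Multimodality; Restricted maximum likelihood; Roughness penalty

## 1 Introduction

Fitting a model with roughness penalties requires a value for each smoothing parameter. These values are ordinarily found by a local numerical search on the REML or GCV criterion, and such a search is reliable when the criterion has a single optimum.

Reiss and Ogden (2009) asked when this is so. For one smoothing parameter they placed both criteria in a common framework, and they proved uniqueness when the positive eigenvalues of the design, relative to the penalty, are all equal. From a count of polynomial degrees and from simulations, they suggested that GCV is the more prone to multiple optima. This has become a standard argument for preferring REML (Wood, 2011). However, the restricted likelihood can also be multimodal (Welham and Thompson, 2009; Henn and Hodges, 2014), and algebraic degrees (see also Gross *et al.*, 2012) do not say how many optima typical data produce.

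Later uniqueness results restrict the eigenvalues or the range of the search. Stephenson *et al.* (2021) prove quasiconvexity of leave-one-out cross-validation for ridge regression with a nearly flat spectrum. Tew *et al.* (2023) prove unimodality of a Bayesian ridge posterior among penalties below a quarter of the smallest eigenvalue. In smoothing, the eigenvalues span many orders of magnitude and the penalty typically lies among them. For that setting, with one smoothing parameter, Wahba (1985), Krivobokova (2013) and Serra and Krivobokova (2017) study the solution of the expected estimating equation, which the last of these assume to be unique, and the latter two papers obtain limit distributions. Instability of cross-validatory criteria is examined by Hall and Marron (1991), Wahba and Wang (1995) and Efron (2001). We know of no earlier global uniqueness theorem for the observed restricted likelihood with several smoothing parameters and a growing basis.

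We prove such a theorem for fixed true terms of finite, nonzero roughness, assuming chiefly that the terms have comparable effective dimensions and limited concurvity. The search ranges over all smoothing parameter values, including infinite ones. We then show, for one term and normal errors, that GCV lacks this property for two separate reasons, one due to the signal and one to the noise.

Sections 2 and 3 give the model and assumptions, and Section 4 the uniqueness theorem. Section 5 recalls the common framework for the two criteria. Sections 6 and 7 use it to find the exact smoothness that each criterion needs in a cosine model, and to count the minima of GCV when the eigenvalues decay rapidly. Section 8 discusses the scope of the results. Proofs are in the appendices.

## 2 The general model and some special cases

We consider
$$y=X\beta+Z_1u_1+\dots+Z_ku_k+r+\varepsilon, \tag{1}$$
where $X$ is $n\times p$ and $Z=(Z_1\ \dots\ Z_k)$ is $n\times q$. The true coefficients $u=(u_1^T,\dots,u_k^T)^T$ are nonrandom, and $r$ is the error made in approximating the true mean by the basis. The model is fitted by least squares with penalty $\sum_j\lambda_j\|u_j\|^2$. Any quadratic penalty on a term takes this form after its null space is moved into $X$ and the basis is changed. Replacing $Z$ and $r$ by their residuals on $X$ alters neither criterion, so we take $X^TZ=0$ and $X^Tr=0$.

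For $\lambda\in(0,\infty]^k$ let
$$V_\lambda=I+\sum_j\lambda_j^{-1}Z_jZ_j^T,\qquad P_\lambda=V_\lambda^{-1}-X(X^TX)^{-1}X^T,\qquad \hat\sigma^2_\lambda=\frac{y^TP_\lambda y}{n-p}. \tag{2}$$
Up to a constant, minus twice the profile restricted log likelihood $l_R$ is
$$L(\lambda)=(n-p)\log(y^TP_\lambda y)+\log|V_\lambda|. \tag{3}$$
Put $\theta_j=1/\lambda_j\in[0,\infty)$. We call $\lambda$ a *stationary point* if, for each $j$,
$$\frac{\partial L}{\partial\theta_j}=\mathrm{tr}(Z_j^TP_\lambda Z_j)-\frac{\|Z_j^TP_\lambda y\|^2}{\hat\sigma_\lambda^2}\ \ge 0,\quad\text{with equality if }\lambda_j<\infty. \tag{4}$$
Every local maximum of $l_R$, including any on the boundary, is a stationary point.

Two special cases are the additive model
$$y_i=f_1(x_{i1})+\dots+f_k(x_{ik})+\varepsilon_i,\qquad x_i\in[0,1]^k,$$
and the functional linear model
$$y_i=\beta+\int_0^1s_i(t)f_1(t)\,dt+\varepsilon_i .$$
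In both, we estimate each function by a spline of fixed degree at least $m\ge1$, with simple knots dividing $[0,1]$ into $q_0$ equal intervals. The roughness of a function $g$ is $\int(g^{(m)})^2$.

## 3 Model assumptions

The number of terms $k$ and the error distribution are fixed, while the matrices and vectors in (1) depend on $n$. The letters $c,C$ denote positive constants, independent of $n$, whose values may change.

Let $\gamma_{j1}\ge\gamma_{j2}\ge\dots$ be the eigenvalues of $Z_j^TZ_j$. We measure the effective dimension of term $j$ by
$$\nu_j(x)=\sum_i\left(\frac{\gamma_{ji}}{\gamma_{ji}+x}\right)^2. \tag{5}$$
Let $\lambda^*$ be the unique solution of $x=\sum_j\nu_j(x)$, so that $\lambda^*\le q$. Let $\Pi$ be the projection onto the column space of $Z$.

1. The errors are IID and sub-Gaussian, with mean 0 and variance $\sigma^2>0$. The matrices $X$ and $Z_j$ have full column rank, and $p+q=o(n)$.
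2. For some fixed $\kappa\in(0,1]$, $\|\sum_jZ_ja_j\|^2\ge\kappa\sum_j\|Z_ja_j\|^2$ for all $a_1,\dots,a_k$.
3. For each $j$, $\mathrm{tr}(Z_j^TZ_j)\le Cn$, $\|u_j\|^2\le C$ and $\|Z_ju_j\|^2\ge cn$.
4. For each $j$, if $a_n$ is a bounded sequence of vectors with $\|Z_ja_n\|^2=o(n)$, then $u_j^Ta_n\to0$.
5. $\lambda^*\to\infty$, and $\nu_j(\lambda^*)\ge c\lambda^*$ for each $j$.
6. $\|r\|^2\le Cn/q^{1/2}$ and $\|\Pi r\|^2=o(\lambda^*)$.

Assumption 2 limits concurvity, and the second part of Assumption 5 makes the effective dimensions comparable. Both are automatic when $k=1$. Assumption 3 implies $\|u_j\|^2\ge c$, so each true term has finite, nonzero roughness. Assumption 4 says that this roughness lies in directions that the design can detect. Assumption 6 asks that the basis be adequate. Apart from the trace bound, no rate or regularity of eigenvalue decay is required.

## 4 When does REML have a unique optimum?

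**Theorem 1** *Under Assumptions 1–6 there is a constant $K$ such that, with probability tending to 1,*

*(i) $l_R$ has exactly one stationary point in $(0,\infty]^k$, and this is its global maximizer;*

*(ii) this point lies in the box $[\lambda^*/K,K\lambda^*]^k$, on which $l_R$ is strictly concave in $\lambda$.*

For the models of Section 2 the assumptions reduce to familiar ones.

**Corollary 1** *Suppose that each true function $f_j$ belongs to the Sobolev space $W_2^m[0,1]$ and is not a polynomial of degree less than $m$. Let the errors be as in Assumption 1 and independent of the predictors. Then $l_R$ has exactly one stationary point, with probability tending to 1,*

*(i) in the additive model, if the $x_i$ are IID with a density bounded away from 0 and $\infty$, $q_0\to\infty$ and $q_0\log n=o(n)$;*

*(ii) in the functional linear model, if the $s_i$ are IID in $L^2[0,1]$ with $E\|s_i\|_2^2<\infty$ and injective covariance operator, and $n^{1/(2m)}\le q_0=o(n)$.*

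Two facts explain the theorem. First, a term of finite roughness contributes approximately $\lambda_j\|u_j\|^2/\sigma^2$ to $L$, which is linear in $\lambda_j$. For one spline term this goes back to Wahba (1985); see Mu *et al.* (2018) for models of fixed dimension. Second, the contribution of the noise is concave in $\lambda$, but on average its curvature is outweighed by that of the log determinant. This holds for every design, by the following inequality.

**Lemma 1** *Let $D$ and $\Xi$ be symmetric matrices with $0\le D\le I$, and let $H=I-D$. Then*
$$\mathrm{tr}(\Xi^2)-\mathrm{tr}(\Xi D\Xi D)-2\,\mathrm{tr}(\Xi D\Xi DH)\ \ge\ \mathrm{tr}(\Xi^2H^2).$$

Neither condition relating different terms can simply be removed. For Assumption 2, take $Z_1=Z_2$, so that $L$ depends only on $\theta_1+\theta_2$. For comparability we have the following.

**Proposition 1** *There are models with $k=2$, satisfying all of Assumptions 1–6 except $\nu_j(\lambda^*)\ge c\lambda^*$, in which $l_R$ has at least two local maxima with probability tending to 1.*

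## 5 Stationary points of REML and GCV with one smoothing parameter

Now let $k=1$. Write $\gamma_i$ for the eigenvalues and $d_i=\lambda/(\lambda+\gamma_i)$. Let $y_{(1)},\dots,y_{(q)}$ be the coordinates of $y$ along the corresponding eigenvectors of $ZZ^T$. The GCV criterion is $n\,y^TP_\lambda^2y/(\mathrm{tr}P_\lambda)^2$.

Following Reiss and Ogden (2009), put
$$Q_a=y^TP_\lambda^ay,\qquad t_a=\mathrm{tr}(P_\lambda^a),\qquad t_0=n-p,\qquad h_a=Q_a/t_{a-1}.$$
Their equations (13) and (14) state that $dL/d\lambda$ has the sign of $h_1-h_2$, and that the derivative of GCV has the sign of $h_2-h_3$. Define
$$A_a=\sum_{i\le q}d_i^{a-1}(1-d_i),\qquad B_a=\sum_{i\le q}d_i^a(1-d_i)y_{(i)}^2 .$$
Since $t_a=t_{a-1}-A_a$ and $Q_{a+1}=Q_a-B_a$,
$$g_a(\lambda)\equiv t_a(h_a-h_{a+1})=B_a-h_aA_a. \tag{6}$$
Thus REML ($a=1$) or GCV ($a=2$) has a local optimum wherever $g_a$ changes from negative to positive. In their terminology, a criterion is *well behaved* if $g_a$ is negative up to a single point of $(0,\infty)$ and positive beyond it.

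## 6 How smooth must the true function be?

Consider the *cosine model* $y_l=f\{(l-\tfrac12)/n\}+\varepsilon_l$, $l=1,\dots,n$. Write $f=f_0+\sum_{i\ge1}f_i\phi_i$, where $\phi_i(x)=\sqrt2\cos(\pi ix)$. We fit a constant and $\phi_1,\dots,\phi_q$ with penalty $\lambda\sum i^{2m}f_i^2$, a multiple of $\int(f^{(m)})^2$. Then $\gamma_i=ni^{-2m}$. Let $\mathcal W^\alpha$ be the Sobolev space with squared norm $f_0^2+\sum i^{2\alpha}f_i^2$.

**Theorem 2** *In the cosine model with IID normal errors, let $m\ge1$, $n^{1/2}\le q=o(n)$ and $\alpha>1/2$. Let $a=1$ for REML and $a=2$ for GCV.*

*(i) If $\alpha\ge am$, then for every nonconstant $f\in\mathcal W^\alpha$ the criterion is well behaved with probability tending to 1.*

*(ii) If $\alpha<am$, then there are $c>0$ and a dense $G_\delta$ subset of $\mathcal W^\alpha$ such that, for every $f$ in this subset,*
$$\limsup_{n\to\infty}\ \Pr(\text{the criterion has at least }c\log n\text{ local optima})=1.$$

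With a second-derivative penalty, then, two derivatives guarantee a unique optimum for REML, whereas GCV needs four. On $\mathcal W^m$, the natural domain of the penalty, REML is asymptotically well behaved for every nonconstant function, and GCV fails to be so for a topologically generic one.

The thresholds come from the exponent $a$ in (6). For $f\in\mathcal W^{am}$ the signal part of $B_a$ is asymptotically proportional to $\lambda^a$. In any larger Sobolev space, perturbations of arbitrarily small norm can make it oscillate.

## 7 Multiple minima of GCV when the eigenvalues decay rapidly

The minima in Theorem 2(ii) are caused by the signal. When the eigenvalues are widely spaced, noise alone causes many more.

**Theorem 3** *Let $k=1$, and let Assumptions 1–6 hold with normal errors. Suppose that $q/\log n\to\infty$, and that no interval $[x,2x]$ contains more than $C$ of the $\gamma_i$. Then there is $c>0$ such that, with probability tending to 1, GCV has at least $cq$ local minima in $(0,1]$, while $l_R$ has exactly one stationary point.*

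The order $q$ is the largest possible, because the stationary points of GCV correspond to roots of a polynomial of degree $3q-2$ (Reiss and Ogden, 2009, Section 8). One example is the cosine model with the penalty changed to $\lambda\sum e^if_i^2$, with $q=o(n)$, $q/\log n\to\infty$, and any nonconstant $f$ whose penalty is finite.

## 8 Discussion

Under the stated assumptions, any algorithm that finds a stationary point of the restricted likelihood finds its global maximum with probability tending to 1. This does not require the mixed model that motivates REML to be true. Theorems 2 and 3 show that GCV has no such guarantee, and so give a precise form to the contrast suggested by Reiss and Ogden. Theorem 3 also supports their suspicion that optima at small $\lambda$ can be artifacts of noise.

Uniqueness is distinct from accuracy. REML can undersmooth very smooth functions (Wahba, 1985), and we do not claim that the additional minima of GCV are global ones.

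Our results are asymptotic and apply to each true function separately. They exclude terms of zero roughness, for which a boundary optimum has nonvanishing probability (Crainiceanu and Ruppert, 2004). They also exclude bases with $q$ proportional to $n$, generalized linear models, and several penalties on the same coefficients, as in tensor product or adaptive smoothing. Lemma 1 allows any symmetric $\Xi$, so it may be of use in the last of these problems.

## Appendix A: Proof of Theorem 1

In all the appendices we rescale so that $\sigma=1$, and we omit the subscript $\lambda$.

### Proof of Lemma 1

Diagonalize $H$. For a pair of eigenvalues $x,x'$ put $s=x+x'$ and $\pi=xx'$. After symmetrizing, the corresponding squared entry of $\Xi$ has coefficient
$$1-(1-s+\pi)(1+s)=s^2-\pi-\pi s$$
on the left, and $(x^2+x'^2)/2=s^2/2-\pi$ on the right. The difference $s^2/2-\pi s$ is nonnegative, because $\pi\le s^2/4$ and $s\le2$. □

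### Matrix identities

Rotate the coefficients within each term so that $Z_j=U_j\Gamma_j^{1/2}$, where $U_j^TU_j=I$ and $\Gamma_j$ is diagonal. Let $U=(U_1\ \dots\ U_k)$, $\Gamma=\mathrm{diag}(\Gamma_j)$ and $R=U^TU$. By Assumption 2, $\kappa I\le R\le kI$. Let $E_j$ be the coordinate projection onto block $j$.

For $\lambda\in(0,n]^k$ define
$$\Lambda=\sum_j\lambda_jE_j,\quad G=Z\Lambda^{-1/2},\quad D=(I+G^TG)^{-1},\quad H=I-D,\quad b=DG^Ty.$$
Then $V^{-1}=I-GDG^T$ and $\mathrm{Cov}(b)=DH$. Also put
$$H_0=\Gamma(\Gamma+\Lambda)^{-1},\quad D_0=I-H_0,\quad \nu=\sum_j\nu_j(\lambda_j),\quad \omega=\max_j\lambda_j,\quad T=\lambda^*+\nu+\omega .$$

Since $G=UH_0^{1/2}D_0^{-1/2}$, the bounds on $R$ give
$$D\le\kappa^{-1}D_0,\qquad \kappa H_0\le H\le kH_0. \tag{7}$$
Consequently
$$\kappa^2\nu_j(\lambda_j)\le \mathrm{tr}(E_jH^2)\le k^2\{\nu_j(\lambda_j)\,\nu\}^{1/2},\qquad \mathrm{tr}H\le k(q\nu)^{1/2}. \tag{8}$$
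The lower bound uses $\mathrm{tr}(E_jH^2)\ge\|E_jHE_j\|_F^2$. For the upper bounds, write $H=H_0^{1/2}YH_0^{1/2}$ with $\|Y\|\le k$ and apply the Cauchy–Schwarz inequality.

Let $F=D_0+H_0^{1/2}RH_0^{1/2}$, so that $F\ge\kappa I$, and let
$$M=\{I+(R-I)H_0\}^{-1}=I-(R-I)H_0^{1/2}F^{-1}H_0^{1/2}.$$
Then $\|M\|\le C$, $F^{-1}H_0^{1/2}=H_0^{1/2}M$, and
$$D=D_0^{1/2}F^{-1}D_0^{1/2},\qquad DG^T=(D_0H_0)^{1/2}MU^T,\qquad GDG^T\le\kappa^{-1}UH_0U^T. \tag{9}$$

### Uniform control of the noise

All order symbols below are uniform in $\lambda$. For example, $o_p(T)$ denotes a quantity whose absolute ratio to $T$ has supremum tending to 0 in probability.

**Lemma 2** *Uniformly on $(0,n]^k$,*

*(i) $b^TE_jb$ and $b^TE_jDE_lb$ differ from their expectations by $o_p(T)$;*

*(ii) $\hat\sigma^2-1=O_p\{q^{-1/2}+(T/n)^{1/2}\}$, and $(\hat\sigma^2-1)\,\mathrm{tr}H=o_p(T)$.*

*Proof.* (i) We use two standard results, in which $\|\cdot\|_{\psi_1}$ is the subexponential norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian bound for linear forms give
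$$\|\varepsilon^TB\varepsilon-\mathrm{tr}B+v^T\varepsilon\|_{\psi_1}\le C(\|B\|_F+\|v\|)$$
for any fixed matrix $B$ and vector $v$. Next, suppose that the increments of a separable process are bounded in $\|\cdot\|_{\psi_1}$ by a semimetric with covering numbers $\mathcal N(x)$. Then the expected supremum of the increments is at most $C\int_0^{\mathrm{diam}}\log\{1+\mathcal N(x)\}\,dx$ (van der Vaart and Wellner, 1996, Corollary 2.2.5).

By (9), the two forms equal $y^TBy$ with, respectively,
$$B=UM^TE_jH_0D_0MU^T,\qquad B=UM^TE_jD_0H_0ME_lD_0MU^T.$$
The first matrix is symmetric, and transposing the second interchanges $j$ and $l$. Let primes denote evaluation at $\lambda'$. Since $M-M'=M(R-I)(H_0'-H_0)M'$,
$$\|B\|_F\le C\nu^{1/2},\qquad \|B-B'\|_F\le C\|H_0-H_0'\|_F .$$

The centred form is $\varepsilon^TB\varepsilon-\mathrm{tr}B+v^T\varepsilon$, with $v=(B+B^T)(Zu+r)$. Put $w=D_0\Gamma^{1/2}u$, so that $\|w\|^2\le C\omega$. The identity $MR=I+M(R-I)D_0$ gives
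$$D_0MU^TZu=\{I+D_0M(R-I)\}w.$$
Hence $v=N_1w+N_2U^Tr$, where $N_1,N_2$ are bounded in operator norm and Lipschitz in $H_0$. Also $\|U^Tr\|^2\le k\|\Pi r\|^2\le C\lambda^*$.

Define $\chi_j(\lambda_j)=\|E_jw\|^2-\nu_j(\lambda_j)$. As $\lambda_j$ increases, the entries of $E_jH_0$ decrease, while those of $E_jw$ keep their signs and increase in magnitude. Since $(x-x')^2\le|x^2-x'^2|$ for $x,x'\ge0$,
$$\|H_0-H_0'\|_F^2+\|w-w'\|^2\le\rho^2(\lambda,\lambda')\equiv\sum_j|\chi_j(\lambda_j)-\chi_j(\lambda_j')|.$$

Fix $t\ge2$. On $\{T\le t\}$ the centred form has $\psi_1$-norm at most $Ct^{1/2}$, and its increments have $\psi_1$-norm at most $Ct^{1/2}\min(1,\rho)$. There $|\chi_j|\le Ct$, so for $x\le1$ the set is covered by $(Ct/x^2)^k$ balls of $\rho$-radius $x$. The expected supremum of the absolute centred form on this set is therefore at most $Ct^{1/2}\log t$.

Sum over the shells $t/2<T\le t$, with $t=2\lambda^*,4\lambda^*,\dots$. The expected supremum of the absolute centred form divided by $T$ is then at most $C(\lambda^*)^{-1/2}\log\lambda^*$, which tends to 0.

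(ii) Let $\Pi_0=I-X(X^TX)^{-1}X^T$, $y_1=Zu+\Pi r$ and $y_2=(I-\Pi)r+\varepsilon$. For $z$ in the column space of $Z$,
$$z^TPz=\min_a\Big\{\|z-Za\|^2+\sum_j\lambda_j\|a_j\|^2\Big\}. \tag{10}$$
Taking $a=u$ shows that $y_1^TPy_1\le CT$, and hence $y_1^TPy_2=O_p\{(nT)^{1/2}\}$.

Next, $y_2^TPy_2=\|\Pi_0y_2\|^2-\varepsilon^TGDG^T\varepsilon$. The first term is $n-p+O_p(n/q^{1/2})$ by Assumption 6. By (9), the second is at most
$$\kappa^{-1}\nu^{1/2}\Big\{\sum_i(U^T\varepsilon)_i^4\Big\}^{1/2}=O_p\{(qT)^{1/2}\}.$$
As $T\le Cn$, the first assertion follows. The second follows from (8), since $T^{1/2}+T(q/n)^{1/2}=o(T)$. □

### Proof of Theorem 1

*Step 1: exclusion of large smoothing parameters.* On all of $(0,\infty]^k$ we have $\hat\sigma^2\le\|\Pi_0y\|^2/(n-p)=O_p(1)$. At any stationary point, (4) and Assumption 3 therefore give $\|Z^TPy\|^2=O_p(n)$, so that $u^TZ^TPy=O_p(n^{1/2})$.

Put $s=u^TZ^TPZu$. The vector $PZu$ lies in the column space of $Z$ and has squared norm at most $s$. Hence
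$$|u^TZ^TPy-s|\le s^{1/2}\|\Pi(r+\varepsilon)\|=s^{1/2}O_p(q^{1/2}),$$
and so $s=O_p(n^{1/2}+q)$.

Identity (10) remains valid when some $\lambda_j=\infty$, with $a_j$ constrained to be 0. Together with Assumptions 2 and 3, it gives for each $j$
$$s\ge\kappa\sum_i\frac{\gamma_{ji}u_{ji}^2}{1+\gamma_{ji}/\lambda_j}\ge\frac{cn}{1+Cn/\lambda_j}.$$
Choose $\delta_n\to0$ with $n^{1/2}+q=o(n\delta_n)$. With probability tending to 1, all stationary points lie in $(0,n\delta_n]^k$.

*Step 2: location of the stationary points.* Let $x=n\delta_n$ and $a_n=x(\Gamma_j+xI)^{-1}u_j$. Then $\|Z_ja_n\|^2\le x\|u_j\|^2=o(n)$, so $u_j^Ta_n\to0$ by Assumption 4.

Put $b_0=\Lambda^{1/2}u$, so that $Eb=b_0-Db_0+DG^Tr$. The entries of $D_0$ increase with $\lambda$, and $\|DG^T\|\le1$. Using (7) and Assumption 6, we obtain, uniformly on $(0,n\delta_n]^k$,
$$b_0^TD_0b_0=o(\omega),\qquad\|Eb-b_0\|^2=o(T). \tag{11}$$
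By (4), $\hat\sigma^2\lambda_j\,\partial L/\partial\lambda_j=b^TE_jb-\hat\sigma^2\mathrm{tr}(E_jH)$. Lemma 2, (11) and $H-DH=H^2$ now yield
$$\hat\sigma^2\lambda_j\frac{\partial L}{\partial\lambda_j}=\lambda_j\|u_j\|^2-\mathrm{tr}(E_jH^2)+o_p(T). \tag{12}$$

The following deductions hold for all stationary points simultaneously, with probability tending to 1. Summing (12) over $j$ and using (8) gives $\kappa^2\nu\le C\omega+o_p(T)$, whence $T\le C(\lambda^*+\omega)$.

Suppose that $\omega\ge\lambda^*$, and take $j$ with $\lambda_j=\omega$. Then $\nu_j(\lambda_j)\le\lambda^*$ and $T\le C\omega$, so (8) and (12) give
$$c\omega\le C(\lambda^*\omega)^{1/2}+o_p(\omega).$$
In every case, therefore, $\omega\le C\lambda^*$ and $T\le C\lambda^*$.

Since $\nu_j(Cx)\ge C^{-2}\nu_j(x)$ for $C\ge1$, Assumption 5 now gives $\nu_j(\lambda_j)\ge c\lambda^*$ for every $j$. Using (8) and (12) once more, $\lambda_j\ge c\lambda^*$. Thus all stationary points lie in a box $[\lambda^*/K,K\lambda^*]^k$.

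*Step 3: convexity on the box.* For large $n$ the box is contained in $(0,n\delta_n]^k$. On it, $T\le C\lambda^*$ and $\hat\sigma^2=1+o_p(1)$.

Let $\max_j|\xi_j|=1$ and $\Xi=\sum_j\xi_jE_j$. Use
$$y^TPy=\|\Pi_0y\|^2-y^TZ(Z^TZ+\Lambda)^{-1}Z^Ty,\qquad |V|=|Z^TZ+\Lambda|/|\Lambda|.$$
The second derivative of $L$ at $t=0$ along the line $\lambda_j(1+t\xi_j)$ is then
$$\ddot L=\mathrm{tr}(\Xi^2)-\mathrm{tr}(\Xi D\Xi D)-\frac{2\,b^T\Xi D\Xi b}{\hat\sigma^2}-\frac{(b^T\Xi b)^2}{(n-p)\hat\sigma^4}. \tag{13}$$

By (7) and (11),
$$\|D^{1/2}\Xi\,Eb\|^2\le2\kappa^{-1}b_0^TD_0b_0+2\|Eb-b_0\|^2=o(\lambda^*).$$
Since $\mathrm{tr}(\Xi D\Xi DH)\le\mathrm{tr}H$, Lemma 2 gives
$$b^T\Xi D\Xi b/\hat\sigma^2=\mathrm{tr}(\Xi D\Xi DH)+o_p(\lambda^*).$$
Also $\|b\|^2\le\mathrm{tr}H+O_p(\lambda^*)=O_p\{(q\lambda^*)^{1/2}\}$, so the last term of (13) is $O_p(q\lambda^*/n)=o_p(\lambda^*)$. By Lemma 1, (8) and Assumption 5,
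$$\ddot L\ge\sum_j\xi_j^2\,\mathrm{tr}(E_jH^2)-o_p(\lambda^*)\ge c\lambda^*-o_p(\lambda^*),$$
uniformly in $\xi$ and over the box. With probability tending to 1, $L$ is thus strictly convex there and has at most one stationary point.

Finally, $y^TPy\ge\|(\Pi_0-\Pi)y\|^2$, which is positive with probability tending to 1, and $\log|V|\to\infty$ as $\|\theta\|\to\infty$. Hence $L$ attains its minimum over $\theta\in[0,\infty)^k$, and the minimizer satisfies (4). □

## Appendix B: Proofs of Corollary 1 and Proposition 1

### Proof of Corollary 1

Let $\mathcal P$ be the polynomials of degree less than $m$. Let $\mathcal H$ consist of the functions in $W_2^m$ that are $L^2$-orthogonal to $\mathcal P$, with norm $\|g^{(m)}\|_2$. The embedding of $\mathcal H$ in $L^2$ is Hilbert–Schmidt. Absorbing polynomials into $X\beta$, we take $0\ne f_j\in\mathcal H$. We identify coefficient vectors with splines in $\mathcal H$ by means of an orthonormal basis.

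We use standard spline estimates (Schumaker, 2007). Each $f\in\mathcal H$ has spline approximants $f^{[n]}\to f$ in $\mathcal H$ with $\|f^{[n]}-f\|_2=o(q_0^{-m})$. Every spline $g$ satisfies $\|g^{(m)}\|_2\le Cq_0^m\|g\|_2$ and $\|g\|_\infty^2\le Cq_0\|g\|_2^2$.

We condition on the predictors. Any subsequence has a further subsequence along which the convergences in probability below hold almost surely. By dominated convergence, it suffices to verify the assumptions there. In both models we shall show that

- (a) $\|Z_jg\|^2\le Cn\|g\|_2^2$ for all splines $g\in\mathcal H$;
- (b) $\liminf\|Z_jg_n\|^2/n>0$ whenever splines $g_n$ converge weakly in $\mathcal H$, along a subsequence, to a nonzero limit;
- (c) $u_j\to f_j$ in $\mathcal H$.

These imply Assumption 3. They imply Assumption 4, because (b) forces $a_n$ to converge weakly to 0. Applying (b) to approximants of a fixed $i$-dimensional subspace shows that $\liminf\gamma_{ji}/n>0$ for each $i$, so $\lambda^*\to\infty$.

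(i) Suppose that a $d$-dimensional function space satisfies $\|g\|_\infty^2\le b_nEg^2(x_1)$, with $b_n\log d=o(n)$. By the matrix Chernoff inequality (Tropp, 2012), the ratio of empirical to expected mean squares then tends to 1 in probability, uniformly over the space. This applies to additive splines with $b_n=Cq_0$.

Under Lebesgue measure on the cube, functions $g_j\in\mathcal H$ of different coordinates are orthogonal to one another and to the additive polynomials in $X$. Hence
$$cn\sum_j\|g_j\|_2^2\le\Big\|\sum_jZ_jg_j\Big\|^2\le Cn\sum_j\|g_j\|_2^2 .$$
The rank conditions, (a), (b) and Assumption 2 follow. So does $\gamma_{ji}\le C\gamma_{li}$ for all $j,l,i$, which completes Assumption 5.

Choose $u$ by least squares projection of the true mean onto the model space. Then $\Pi r=0$, and comparison with the approximants gives
$$\|r\|^2=o_p(nq_0^{-2m}),\qquad \|u_j-f_j^{[n]}\|_2=o_p(q_0^{-m}).$$
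Assumption 6 follows, and the bound on $\|g^{(m)}\|_2$ gives (c).

(ii) The sample covariance operator $\mathcal C_n$ converges almost surely in norm to the covariance operator $\mathcal C$, and
$$\|Zg\|^2/n=\min_{\pi\in\mathcal P}\langle\mathcal C_n(g-\pi),g-\pi\rangle .$$
This gives (a). If $g_n$ converges weakly in $\mathcal H$ to $g\ne0$, it converges in $L^2$. The minimum then tends to $\min_\pi\langle\mathcal C(g-\pi),g-\pi\rangle$, which is positive by injectivity. This gives (b). Injectivity also ensures that $X$ eventually has full rank.

Taking $u=f_1^{[n]}$ gives (c), with $\|r\|^2=o(nq_0^{-2m})=o(1)$. If $Z$ is rank deficient, discard its null space. This preserves the criterion and Assumptions 3–6. □

### Proof of Proposition 1

Take normal errors, $p=1$, $r=0$ and $N=\lfloor n^{1/3}\rfloor$. Let $e_0,\dots,e_N,e,e',e''$ be orthonormal vectors orthogonal to $X$, and set
$$Z_1=\big(n^{1/2}e_0,\ (n/N)^{1/2}e_1,\dots,(n/N)^{1/2}e_N,\ N^{1/2}e\big),\qquad u_1=(1,0,\dots,0,N^{-1/4})^T,$$
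$$Z_2=\big(n^{1/2}e'',\ n^{-1}z\big),\qquad z=e+e',\qquad u_2=(1,0)^T.$$
Then $\lambda^*\sim N$, and all the assumptions hold except comparability, which was not used in deriving Lemma 2 or (12).

Let $N/2\le\lambda_1\le2N$ and $\lambda_2\le2$. For $j=1$, (12) equals $\lambda_1-N+o_p(N)$. For $j=2$, put
$$\tau=(n^2\lambda_2)^{-1},\qquad V_1=I+(N/\lambda_1)ee^T,\qquad \zeta=z^TV_1^{-1}z\in[1,2].$$
The Sherman–Morrison formula gives
$$\hat\sigma^2\lambda_2\frac{\partial L}{\partial\lambda_2}=\lambda_2-1+\frac{\tau(z^TV_1^{-1}y)^2}{(1+\tau\zeta)^2}-\frac{\tau\zeta}{1+\tau\zeta}+o_p(1).$$
With probability tending to 1, $(z^TV_1^{-1}y)^2$ lies between $cN^{1/2}$ and $CN^{1/2}$ for all such $\lambda_1$. The signs at $\lambda_2=n^{-4},n^{-2},1/2,2$ are then $-,+,-,+$. So $L$ has an interior minimum in each of the rectangles $[N/2,2N]\times[n^{-4},n^{-2}]$ and $[N/2,2N]\times[1/2,2]$. □

## Appendix C: Proofs of Theorems 2 and 3

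Write $y_{(i)}=\mu_i+z_i$, where the $z_i$ are IID standard normal, and put
$$\Delta_a=A_a-A_{a+1}=\sum_{i\le q}d_i^{a-1}(1-d_i)^2 .$$

### Proof of Theorem 2

*Preliminaries.* For $1\le i<n$ the mean of the $i$th cosine coordinate is $\mu_i=n^{1/2}\tilde f_i$, where
$$\tilde f_i=f_i+\sum_{l\ge1}(-1)^l(f_{2ln-i}+f_{2ln+i}).$$
By the Cauchy–Schwarz inequality,
$$\sum_{i<n}i^{2\alpha}(\tilde f_i-f_i)^2\le C\sum_{i>n}i^{2\alpha}f_i^2. \tag{14}$$

Put $v=(n/\lambda)^{1/(2m)}$ and $\bar v=\min(v,q)$, so that $d_i=\{1+(v/i)^{2m}\}^{-1}$. Unless otherwise stated, estimates are uniform over $v\ge\log n$.

If $v\le q$, then $cv\le\Delta_a\le A_a\le Cv$. If $v>q$, then every $1-d_i\ge1/2$. In both cases
$$\Delta_a\ge cA_a. \tag{15}$$

For fixed $e\in\{1,2,3\}$, the weights $w_i=d_i^e(1-d_i)$, $i\le q$, form a unimodal sequence with $|\log(w_{i+1}/w_i)|\le C/i$. In particular $qw_q\le C\sum w_i$. Considering $i\in[\bar v/2,\bar v]$ shows that $\max w_i\le C\bar v^{-1}\sum w_i$.

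For each $\eta>0$, the strong law gives $|\sum_{l\le i}(z_l^2-1)|\le\eta i+O_p(1)$ uniformly in $i$. Summation by parts then bounds $|\sum w_i(z_i^2-1)|$ by $C\eta\sum w_i+O_p(1)\max w_i$. Hence
$$\sum_{i\le q}d_i^e(1-d_i)z_i^2=A_{e+1}\{1+o_p(1)\}. \tag{16}$$

For any sequence of true functions bounded in $\mathcal W^\alpha$, (14) gives $\sum_{i\le q}d_i\mu_i^2+\sum_{q<i<n}\mu_i^2=o(n)$; to see this, split the sum at $i=(\log n)^{1/2}$. Thus $Q_a=n+o_p(n)$ and $B_a=o_p(n)$. With primes denoting derivatives in $\lambda$,
$$h_a=1+o_p(1),\qquad \frac{\lambda h_a'}{h_a}=\frac{aB_a}{Q_a}-\frac{(a-1)A_a}{t_{a-1}}=o_p(1). \tag{17}$$

(i) Let $J=\sum i^{2am}f_i^2\in(0,\infty)$ and $S=nJv^{-2am}$. We have
$$d_i^a(1-d_i)\mu_i^2=nv^{-2am}(1-d_i)^{a+1}i^{2am}\tilde f_i^2 .$$
By (14), these terms sum to $S\{1+o(1)\}$ over $i\le\bar v^{1/2}$, and to $o(S)$ over the remaining indices. Over $i\le\bar v^{1/2}$, the noise terms $d_i^a(1-d_i)z_i^2$ sum to $o_p(A_a)$, and $d_i=o(1)$. Applying the Cauchy–Schwarz inequality to the cross terms separately on the two ranges, and using (16), we obtain
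$$B_a=S+A_{a+1}+o_p(S+A_a),\qquad B_{a+1}=A_{a+2}+o_p(S+A_a).$$

Now $\lambda B_a'=aB_a-(a+1)B_{a+1}$ and $\lambda A_a'=(a-1)A_a-aA_{a+1}$. With (6), (15) and (17), this gives
$$g_a=S-\Delta_a+o_p(S+\Delta_a),$$
$$\lambda g_a'=aS-(a-1)\Delta_a+(a+1)\Delta_{a+1}+o_p(S+\Delta_a).$$
At any zero of $g_a$ with $v\ge\log n$, we therefore have $S=\Delta_a\{1+o_p(1)\}$ and $\lambda g_a'\ge\Delta_a\{1-o_p(1)\}$. With probability tending to 1, every such zero is a strict upcrossing, so there is at most one.

For $v\le\log n$, fix $i\ge1$ with $f_i\ne0$. Then $d_i\ge c(\log n)^{-2m}$, $1-d_i=d_i\gamma_i/\lambda$ and $A_a\le Cn/\lambda$. Hence $B_a/A_a\ge c\,d_i^{a+1}y_{(i)}^2$, which tends to infinity in probability uniformly on this range. Since $h_a=O_p(1)$ for all $\lambda$, $g_a$ is positive throughout the range with probability tending to 1.

Finally, $B_a/A_a\to0$ as $\lambda\to0$, while $h_a$ stays bounded away from 0. So $g_a<0$ for small $\lambda$, and the criterion is well behaved.

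(ii) Choose $\tau_1,\tau_2$ with
$$\frac1{2am+1}<\tau_1<\tau_2<\frac1{2\alpha+1}.$$
For an integer $K\ge2$, to be fixed below, let $\mathcal I_n$ be the set of powers of $K^2$ in $[n^{\tau_1},n^{\tau_2}]$. For large $n$, $|\mathcal I_n|\ge c\log n$ and $K\max\mathcal I_n\le q$.

Given a finite cosine sum $f^0$, put
$$f^n=f^0+\sum_{i\in\mathcal I_n}(128\,i/n)^{1/2}\phi_i .$$
Then $f^n\to f^0$ in $\mathcal W^\alpha$, since $\tau_2(2\alpha+1)<1$. Take $f^n$ as the true function at sample size $n$. With probability tending to 1, the following statements hold for all $i\in\mathcal I_n$.

At $v=i$ we have $d_i=1/2$ and $y_{(i)}^2\ge64v$, so $B_a\ge8v$. Since $A_a\le2v$ and $h_a\le2$, it follows that $g_a>0$.

At $v=Ki$, the signal part of $B_a$ satisfies
$$\sum_ld_l^a(1-d_l)\mu_l^2\le Cnv^{-2am}+128\,v\sum_{l\in\mathcal I_n}\min(l/v,v/l)\le o(v)+384\,v/K.$$
By (15) and (16), the noise part is at most $(1-c)A_a$, and $A_a\ge cv$. For $K$ large enough, depending only on $m$, the triangle inequality and (17) give $g_a<0$.

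Let $\mathcal E_n$ be the event that all these sign conditions hold. It implies at least $|\mathcal I_n|$ local optima, and its definition does not involve $f^0$. Its probability is continuous in $f\in\mathcal W^\alpha$, because point evaluation is continuous and the errors are normal. The set
$$\bigcup_{n\ge N}\{f:\Pr\nolimits_f(\mathcal E_n)>1-1/N\}$$
is therefore open for each $N$. It is dense by the construction above, since finite cosine sums are dense. By Baire's theorem, the intersection over $N$ is the required dense $G_\delta$ set. □

### Proof of Theorem 3

The assertion about $l_R$ is Theorem 1. For GCV, write $\mu_l=\gamma_l^{1/2}u_l+r_l$, where $\sum_{l\le q}r_l^2=\|\Pi r\|^2=o(q)$. Since $d_l\gamma_l\le\lambda$ and $\|r\|^2=o(n)$, we have $h_2=1+o_p(1)$ uniformly for $\lambda\le1$.

By the spacing condition there is $\varrho<1$ such that, at $\lambda=\gamma_i$,
$$d_l(1-d_l)\le\min(\gamma_l/\gamma_i,\gamma_i/\gamma_l)\le C\varrho^{|l-i|}. \tag{18}$$
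At this value $d_i=1/2$, so $1/4\le A_2\le C$ and $\Delta_2\ge1/8$. Hence $A_3\le(1-2\eta)A_2$ for a fixed $\eta>0$.

Only $O(\log n)$ eigenvalues exceed 1, because $\gamma_1\le Cn$. Fix an integer $K\ge2$, and let $\mathcal I$ contain every $K$th index among those with $\gamma_i\le1$. Then $|\mathcal I|\sim q/K$. For $i\in\mathcal I$ define, at $\lambda=\gamma_i$,
$$Y_i=\sum_{|l-i|<K/2}d_l^2(1-d_l)z_l^2 .$$
These variables are independent.

Call $i$ *low* if $Y_i\le(1-\eta)A_2$, and *high* if $Y_i\ge2A_2$. Markov's inequality shows that $i$ is low with probability at least $\eta$. Since $Y_i\ge z_i^2/8$, it is high with probability at least $c$. Neither bound depends on $K$.

Divide $\mathcal I$ into disjoint consecutive pairs. With probability tending to 1, at least $c_0q/K$ pairs are low at the smaller eigenvalue and high at the larger, where $c_0>0$ does not depend on $K$.

It remains to compare $Y_i$ with $B_2(\gamma_i)$. By the triangle inequality,
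$$\{B_2(\gamma_i)^{1/2}-Y_i^{1/2}\}^2\le R_i\equiv2\sum_{|l-i|\ge K/2}d_l^2(1-d_l)z_l^2+2\sum_ld_l^2(1-d_l)\mu_l^2 .$$
Use (18), $d_l\gamma_l\le\gamma_i$ and $\sum_{\gamma_i\le1}\gamma_i\le C$. With probability tending to 1,
$$\sum_{i\in\mathcal I}R_i\le C\varrho^{K/2}\sum_{l\le q}z_l^2+C\|u\|^2+C\sum_{l\le q}r_l^2\le Cq\varrho^{K/2}+o(q).$$

If $R_i$ is below a sufficiently small constant, independent of $K$, then (6) gives $g_2(\gamma_i)<0$ for low $i$ and $g_2(\gamma_i)>0$ for high $i$. The number of indices with larger $R_i$ is at most $C_1q\varrho^{K/2}+o(q)$, where $C_1$ does not depend on $K$.

Choose $K$ so that $C_1\varrho^{K/2}<c_0/(2K)$. At least $c_0q/(2K)$ of the pairs then remain for large $n$. They determine disjoint subintervals of $(0,1]$ on which $g_2$ passes from negative to positive, and each contains a local minimum of GCV. □
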